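# Competition alone lets evolution find the global peak of every narrow fitness landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaznatcheev [1] showed that frequency-dependent selection can speed up adaptation to the Parity environment exponentially. In his example, the game between organisms depends on the hidden target, so ecology supplies information that the fitness landscape lacks. This leaves open whether frequency dependence is a computational resource in itself, and whether it helps on any broad class of landscapes.

In this article, I study an ecology that does not depend on the landscape. Each organism expresses $k$ random loci, and organisms that express the same alleles at the same loci share a resource. I prove that an asexual population with uniform point mutations and strong selection then finds the *global* peak of *every* landscape whose gene-interaction graph has cutwidth at most $(k-1)/3$. For fixed $k$, the expected time is polynomial from every initial population, whatever the numerical fitness values. A resource need only be worth $O(k)$ times the largest effect of one mutation. The result covers adjacent NK landscapes, and also known landscapes on which every adaptive path to even a local peak is exponentially long.

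The width condition is tight up to a constant factor on every graph of bounded degree. Among such graphs, competition guarantees adaptation on exactly the classes of bounded pathwidth. With recombination and a suitable gene order, the guarantee extends to bounded treewidth. Without frequency dependence, the same dynamics need exponential time at cutwidth one, at every strength of selection and with or without sex.

---

Other organisms can help a population adapt in two ways. They can reveal something about the environment, or they can change which variants stay alive. Kaznatcheev's extension [1] of Valiant's model [2] gives an example of the first. The Parity landscape is flat except at its peak, but the payoffs of his game depend on where that peak is. In this article, I ask how much the second kind of help can achieve by itself.

The natural test cases are landscapes that contain plenty of information and still defeat evolution. Adaptive paths can be exponentially long, which has been proposed as an ultimate constraint on evolution [3]. This happens even when each gene interacts with only a few others along a chain [4–7]. Dynamic programming solves such landscapes in polynomial time [8], but the search for conditions under which local search is efficient has had to turn to much more restrictive parameters, such as vertex cover number [9].

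I will show that ordinary competition removes this constraint. The model is defined in Sections 1–3. Genotypes have $n$ biallelic loci, the population has size $M$, and a birth carries a point mutation with probability $\mu$. Every combination of $k$ alleles is a niche, with a resource of value $b$ that its occupants divide equally. No point mutation changes abiotic fitness by more than $L$.

**Theorem 1.** *Let $w$ be any fitness landscape whose gene-interaction graph has cutwidth at most $c$. Let $k\ge 3c+1$, $M\ge 2^k\binom nk$ and $b>2(k+1)L$. From any initial population, the asexual dynamics with strong selection produce a global peak of $w$ after an expected*
$$O\big(Mn^{k+4}\log^2 n/\mu\big)$$
*birth-death events. From then on, the population always contains a global peak.*

The dynamics use neither the interaction graph nor an ordering of the loci. There is no designed representation or mutation operator, in contrast to the simulation of learning algorithms by evolution [10]. Proposition 11 shows that selection of polynomial strength is enough to bring the mean fitness of the whole population within $\epsilon$ of the peak. Proposition 7 shows that Theorem 1 fails exponentially if frequency dependence is removed.

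Cutwidth is the right parameter, graph by graph.

**Theorem 2.** *Let $\Gamma$ be any graph of maximum degree $d$ and cutwidth greater than $d(k+1)$. There is a landscape with gene-interaction graph $\Gamma$ such that, for every $M$ and $b$, the asexual dynamics with strong selection never produce the global peak from some initial population.*

**Corollary 3.** *Consider the landscapes on a class of graphs of bounded degree. Some constant $k$ lets the asexual dynamics with strong selection reach the global peak of all of them, from every initial population, if and only if the class has bounded pathwidth. In that case, polynomial time suffices.*

Sex moves this boundary. Every graph of treewidth less than $k$ has a gene order that is *$k$-linked*, in a sense defined in Section 7.

**Theorem 4.** *Let $w$ be any landscape whose gene-interaction graph has treewidth less than $k$, with its loci in a $k$-linked order. Let $M$ and $b$ be as in Theorem 1, and let recombination occur at rate $r>0$. From any initial population, the dynamics with strong selection produce a global peak after an expected $O\big(M^2n^{k+6}\log n/\min(\mu,r)\big)$ birth-death events.*

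The ecology has several precedents in computer science. Dividing a resource is fitness sharing [11]. Keeping a good individual in each niche is the principle of MAP-Elites [12]. Niches indexed by $k$-tuples appear in width-based planning [13, 14]. The idea of subsidizing rare defect patterns so that local moves can pass through them is central to the permanent algorithm of Jerrum, Sinclair and Vigoda [15].

The running-time results that I know for such evolutionary mechanisms treat particular problems, with niches suited to them [16–18]. Doerr et al. [19] simulate general dynamic programs by evolutionary algorithms, but their individuals are the states of the program and their mutations are its transitions. The closest precedent for Theorem 4 is Sudholt's proof that sharing and crossover optimize the Ising model on binary trees [20]. What is new here is that one process, given nothing about the instance, solves an entire width class exactly.

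## 1 Fitness landscapes: the abiotic environment

**Genotypes ($x$) and abiotic fitness ($w$):** A genotype is a string $x\in\{0,1\}^n$, with $n\ge2$. Its restriction to $A\subseteq[n]$ is $x[A]$. A landscape is any function $w:\{0,1\}^n\to\mathbb R$. I write $w^*$ for its maximum and $x^*$ for a fixed global peak. The number $L$ is an upper bound on $|w(x)-w(y)|$ over genotypes that differ at one locus.

**Gene-interaction graph ($\Gamma$):** The function $w$ has a unique expression as a multilinear polynomial. Two loci are adjacent in $\Gamma$ if they occur together in a monomial with non-zero coefficient [4]. The effect of a mutation therefore depends only on the alleles at that locus and its neighbours. When $w(x)$ is the probability of answering a random challenge correctly, as in [1, 2], two loci can be adjacent only if both affect the response to some one challenge.

**Cutwidth ($c$):** A graph has cutwidth at most $c$ if its vertices can be ordered so that at most $c$ edges leave each initial segment. I call a family of landscapes *narrow* if its graphs have bounded cutwidth.

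Pathwidth is obtained by counting the vertices of the initial segment that have a neighbour outside it, instead of the edges [21]. For graphs of maximum degree $d$, this gives
$$\text{pathwidth}\ \le\ \text{cutwidth}\ \le\ d\cdot\text{pathwidth}.\tag{1}$$

For example, the adjacent NK model [22] has cutwidth at most $K(K+1)$. With its usual normalization to $[0,1]$, we can take $L=(K+1)/n$. For fixed $K$, Theorem 1 then needs only $b=O(1/n)$.

**Scales of fitness:** Fitness differences can be arbitrarily small, but they cannot occur on many separate scales. The following observation is due to Goemans; see Radzik [23].

**Lemma 5.** *Suppose that $w$ has at most $p$ non-constant monomials. Let $\delta_1,\dots,\delta_q$ be positive numbers of the form $w(x)-w(y)$, with $\delta_{i+1}\le\delta_i/2$. Then $q=O(p\log 2p)$.*

*Proof.* Each $\delta_i$ exceeds the sum of the later ones, so the $2^q$ subset sums are distinct. Each $\delta_i$ is a combination of the coefficients of $w$ with multipliers in $\{-1,0,1\}$. Hence each subset sum is a combination with integer multipliers between $-q$ and $q$. This gives $2^q\le(2q+1)^p$. □

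## 2 Competition for niches: the biotic environment

**Expressed loci ($P$) and niches:** Fix $k\le n$. At birth, an organism draws a uniformly random set $P$ of $k$ loci, which it expresses for life. This set is not inherited. The *niche* of the organism is the pair $(P,x[P])$, so there are $H=2^k\binom nk$ niches. I say that the organism *expresses* $A$ if $A\subseteq P$. We can think of the expressed alleles as determining what the organism eats, or which parasites recognize it.

**Total fitness ($\omega$):** An organism of genotype $x$ whose niche has $N$ occupants, itself included, has fitness
$$\omega=w(x)+\varphi(N),\tag{2}$$
where $\varphi$ is non-increasing. The main example is *resource sharing*, $\varphi(N)=b/N$. Frequency-independent selection is the case $\varphi=0$.

**Community potential ($\Psi$):** Equation 2 defines a congestion game, so it has a potential [24]. For a population with $N_a$ organisms in niche $a$, let
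$$\Psi=\sum_{\text{organisms}}w(x)+\sum_{a}\sum_{i=1}^{N_a}\varphi(i).\tag{3}$$
Removing an organism lowers $\Psi$ by exactly that organism's fitness $\omega$.

## 3 Algorithm: Moran dynamics with coexisting types

I use a Moran process [25] in which selection acts on deaths. This differs from [1], where selection acts on births and at most two types coexist. Each step consists of a birth followed by a death.

**Birth:** Fix $0<\mu\le 1/3$ and $0\le r\le1/3$. Parents are chosen uniformly and independently from the $M$ organisms.

- With probability $\mu$, the newborn is a copy of one parent with a uniformly random locus flipped.
- With probability $r$, the newborn takes a uniformly random interval of loci from one parent and all other loci from a second parent.
- Otherwise, the newborn is an exact copy of one parent.

The dynamics are *asexual* if $r=0$. Fix a living organism, a copy or point mutant of its genotype, and a set $A$ of at most $k$ loci. The next newborn has that genotype and expresses $A$ with probability at least
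$$\pi=\frac{\mu}{Mn\binom nk}.\tag{4}$$

**Death:** Fitness is evaluated among the $M+1$ organisms, and one of them dies. Under *selection of strength $\beta$*, the victim is chosen with probability proportional to $e^{-\beta\omega}$.

For the analysis, it is convenient to consider *selection with tolerance $\eta$*. Here the victim may be any organism whose fitness is within $\eta$ of the lowest, chosen by any rule that depends on the history. This also covers bounded errors in evaluating fitness. *Strong selection* is the case $\eta=0$, which includes $\beta=\infty$. By Equation 3, a step with tolerance $\eta$ changes the potential by
$$\omega_{\text{newborn}}-\omega_{\text{victim}}\ \ge\ -\eta.\tag{5}$$

**Advantage of rarity:** Theorems 1 and 4 use only the following property of the ecology:
$$\varphi(1)-\varphi\big(\lceil (M+1)/H\rceil\big)\ >\ (k+1)L+\eta.\tag{6}$$
Resource sharing satisfies it when $M\ge H$ and $b>2(k+1)L+2\eta$.

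A matrix game of the form used in [1] also works. If each organism earns $b$ times the fraction of the others that are outside its niche, then $\varphi(N)=b-b(N-1)/M$. In this case, Inequality 6 holds for $M\ge H$ and the much larger coefficient $b>2H((k+1)L+\eta)$.

Let $W_s$ be the highest abiotic fitness in the population after $s$ steps. I call $\Delta_s=w^*-W_s$ the *gap*.

**Lemma 6.** *Assume Inequality 6. Suppose that after the birth in step $s+1$, some organism has abiotic fitness $v\ge W_s-(k+1)L$. Then after the death, its niche contains an organism of abiotic fitness at least $v-\eta$. In particular, $\Delta_{s+1}\le\Delta_s+\eta$.*

*Proof.* There is nothing to prove unless this organism is the victim. If it shares its niche, then any other occupant has the same biotic payoff, and so has abiotic fitness at least $v-\eta$.

Suppose that it is alone, so that its fitness is $v+\varphi(1)$. The most crowded niche has at least $\lceil(M+1)/H\rceil$ occupants. By Inequality 6, this number is at least two, so one occupant is not the newborn. That occupant has fitness at most
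$$W_s+\varphi\big(\lceil(M+1)/H\rceil\big)<v+\varphi(1)-\eta.$$
Hence the lone organism cannot be the victim. □

## 4 Narrow landscapes are hard without frequency dependence

**Long adaptive paths:** Michel and Scott [5, Theorem 2.1] construct a landscape on $8m+4$ loci, and a starting genotype, from which the only ascent to a local peak has length $\Omega(3^m)$. Their graph is a chain of blocks of at most eight loci, with edges only within a block or between consecutive blocks. It therefore has bounded cutwidth. Kaznatcheev and Vazquez Alferez [6] give single-peaked landscapes of degree three and pathwidth two on which steepest ascent is exponential. Theorem 1 applies to both families.

**Drift, large populations and sex:** Those results concern populations that only move uphill. The next proposition rules out the other ways of tuning the dynamics of Section 3.

**Proposition 7.** *For $n=2m$, there is a set of $2^m$ landscapes of cutwidth one with the following property. Let $\varphi=0$ and $M\le2^m$, take any $\mu$, $r$ and $\beta\in[0,\infty]$, and start every organism at $0^n$. On a uniformly random landscape from the set, the global peak appears within $T$ steps with probability at most $(2T+1)2^{-m}$.*

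*Proof.* Let $\gamma=2^{-m}/(4m^2)$. For $a\in\{0,1\}^m$, define
$$w^a(x)=\sum_{i=1}^m\Big(\mathbf 1[x_{2i-1}=x_{2i}]+\gamma\,\mathbf 1[x_{2i}=a_i]\Big).$$
The graph is a matching, and the unique global peak has $x_{2i-1}=x_{2i}=a_i$.

Suppose that $\beta\ge4m$. While all organisms have genotype $0^n$, a newborn is either $0^n$ or a point mutant whose fitness is lower by at least $1/2$. Such a mutant is not the peak, and it survives its first step with probability at most $Me^{-\beta/2}\le2^{-m}$. Allowing for the case $a=0^m$, the peak appears with probability at most $(T+1)2^{-m}$.

Suppose that $\beta<4m$. Setting $\gamma$ to zero changes the distribution of each victim by at most $\beta\gamma m\le2^{-m}$ in total variation. It therefore changes the law of the first $T$ steps by at most $T2^{-m}$. With $\gamma=0$, the process is independent of $a$ and visits at most $T+1$ genotypes. One of these is the peak of $w^a$ with probability at most $(T+1)2^{-m}$. □

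Only the second case needs a small $\gamma$. The first holds for any $\gamma\le1/2$, so strong selection without competition also fails to approximate the peak.

## 5 Narrow landscapes are easy with competition

Dynamic programming stores the best prefix for each assignment to the boundary of a cut. A niche cannot do this, because it stores whole genomes. An organism with the best prefix can be displaced by a rival with a worse prefix and a better suffix. We need a measure of progress that such a displacement cannot damage.

**Lag ($\ell_A$):** For a genotype $x$ and a set $A$ of loci, define
$$w^*_A(x)=\max\{w(y):y[A]=x[A]\},\qquad \ell_A(x)=w^*_A(x)-w(x).\tag{7}$$
The *lag* $\ell_A(x)$ is the amount by which $x$ falls short of the best genotype with the same alleles on $A$. Enlarging $A$ cannot increase the lag, and $\ell_\emptyset(x)=w^*-w(x)$. Among genotypes that agree on $A$, a fitter one has smaller lag, wherever its advantage comes from. By changing $x^*$ on $A$, we also get
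$$w^*_A(x)\ge w^*-|A|L.\tag{8}$$

The proof has two parts. First, the fittest organism has a lag noticeably smaller than the gap on some small set of loci (Lemma 8). Second, this smaller lag can be passed from niche to niche by point mutations until the set is empty, at which point it bounds the gap (Lemma 9).

**Cuts ($\partial_t$):** For the analysis only, number the loci in an order of cutwidth at most $c$. For $0\le t\le n$, let $\partial_t$ be the set of loci in $[t]$ that have a neighbour outside $[t]$. Then $|\partial_t|\le c$ and $\partial_0=\partial_n=\emptyset$. Separating the monomials that lie within $[t]$ from the others gives
$$w(y)=w_t^-(y_1,\dots,y_t)+w_t^+\big(y[\partial_t],\,y_{t+1},\dots,y_n\big).\tag{9}$$

**Lemma 8.** *For every genotype $z$, there is a set $Q$ of at most $c+1$ loci with $\ell_Q(z)\le(1-\frac1n)\,\ell_\emptyset(z)$.*

*Proof.* As $t$ goes from $0$ to $n$, the value $w^*_{[t]}(z)$ falls from $w^*$ to $w(z)$. So for some $t<n$,
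$$w^*_{[t]}(z)-w^*_{[t+1]}(z)\ge\ell_\emptyset(z)/n.$$
Let $Q=\partial_t\cup\{t+1\}$. Let $V$ and $V'$ be the maxima of $w_t^+$ over genotypes that agree with $z$ on $\partial_t$ and on $Q$, respectively. By Equation 9, the left-hand side above equals $V-V'$.

Once the alleles on $\partial_t$ are fixed, the two terms of Equation 9 can be maximized separately. Hence $w^*_{\partial_t}(z)-w^*_Q(z)$ also equals $V-V'$. It follows that $w^*_Q(z)\le w^*-\ell_\emptyset(z)/n$. Subtracting $w(z)$ gives the claim. □

Given such a set $Q$, define for $0\le t\le n$
$$R_t=\{v>t:\ v\in Q\text{ or }v\text{ has a neighbour in }[t]\},\qquad A_t=\partial_t\cup R_t.\tag{10}$$
Then $A_0=Q$, $A_n=\emptyset$ and $|A_t|\le c+c+(c+1)\le k$.

**Lemma 9.** *Let $1\le t\le n$, and suppose that $x$ agrees with $x^*$ on $\partial_{t-1}$. Let $x'$ be $x$ with locus $t$ set to $x^*_t$. Then $x'$ agrees with $x^*$ on $\partial_t$, and*
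$$\ell_{A_t}(x')\le\ell_{A_{t-1}}(x).$$

*Proof.* The first claim holds because $\partial_t\subseteq\partial_{t-1}\cup\{t\}$. For the second, let $C=\partial_{t-1}\cup\{t\}\cup R_t$. This set contains $A_{t-1}$, $A_t$, the locus $t$ and all neighbours of $t$. I will show that
$$\ell_{A_{t-1}}(x)\ \ge\ \ell_C(x)\ =\ \ell_C(x')\ =\ \ell_{A_t}(x').$$

The inequality holds because $A_{t-1}\subseteq C$.

For the first equality, setting locus $t$ to $x_t^*$ is a bijection from the genotypes that agree with $x$ on $C$ to those that agree with $x'$ on $C$. Since $C$ contains $t$ and its neighbours, the bijection changes every fitness by the same amount. It therefore preserves lag.

For the second equality, let $y$ attain $w^*_{A_t}(x')$. Then $y$ agrees with $x^*$ on $\partial_t$. We must have $w_t^-(x^*)\ge w_t^-(y)$, since otherwise, by Equation 9, giving $x^*$ the first $t$ alleles of $y$ would improve a global peak. So giving $y$ the first $t$ alleles of $x^*$ does not lower its fitness. The resulting genotype agrees with $x'$ on $\partial_{t-1}\cup\{t\}$ and on $R_t$. Hence $w^*_C(x')\ge w^*_{A_t}(x')$. The reverse inequality holds because $A_t\subseteq C$. □

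Lemma 9 asks for agreement with $x^*$ only on the boundary $\partial_{t-1}$. The rest of the genome may be replaced by competition any number of times between two applications.

Let $\tau=\lceil\ln(2n+2)/\pi\rceil$, and call a block of $T_0=(n+1)\tau$ steps a *round*.

**Proposition 10.** *Assume Inequality 6 and $k\ge3c+1$. From any population with gap $\Delta$, the gap after one round is at most $(1-\frac1n)\Delta+T_0\eta$ with probability at least $1/2$.*

*Proof.* Count steps from the start of the round, and let $\lambda_s=(1-\frac1n)\Delta+s\eta$. Say that we are *done* at time $s$ if $\Delta_s\le\lambda_s$. By Lemma 6, once we are done we remain done. Until then, I follow a marked organism through stages $0,1,\dots,n$. The invariant at stage $t$ and time $s$ is that the marked organism expresses $A_t$, agrees with $x^*$ on $\partial_t$, and has $\ell_{A_t}\le\lambda_s$.

**Entering stage 0:** While nothing is marked, take a genotype $z$ of highest abiotic fitness at the current time $s$, and take its set $Q$ from Lemma 8. With probability at least $\pi$, the next newborn is a copy of $z$ that expresses $Q$. In that case, mark the newborn and use this $Q$ in Equation 10 for the rest of the round. Its lag is at most
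$$(1-\tfrac1n)\Delta_s\le(1-\tfrac1n)(\Delta+s\eta)\le\lambda_s.$$

**Advancing a stage:** Suppose that the marked organism is at stage $t-1$ and has genotype $x$. With probability at least $\pi$, the next newborn has the genotype $x'$ of Lemma 9 and expresses $A_t$. In that case, pass the mark to the newborn and enter stage $t$. By Lemma 9, its lag is at most $\lambda_s$.

**Surviving a death:** Suppose that we are not done at time $s$, so $w^*-\lambda_s>W_s$. After the birth in step $s+1$, the marked organism has lag at most $\lambda_s$. By Inequality 8, its abiotic fitness is at least
$$w^*-kL-\lambda_s>W_s-kL.$$
By Lemma 6, after the death its niche contains an organism whose abiotic fitness is lower by at most $\eta$. Pass the mark to that organism. It expresses $A_t$ and has the same alleles there, so the invariant holds at time $s+1$.

At stage $n$ we have $A_n=\emptyset$, so the invariant says that we are done. Each of the $n+1$ stages is entered within $\tau$ steps of the previous one, or we are done sooner, except with probability at most $(1-\pi)^\tau\le1/(2n+2)$. A union bound finishes the proof. □

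*Proof of Theorem 1.* Inequality 6 holds with $\eta=0$. By Lemma 6, the gap never increases. By Proposition 10, each round has conditional probability at least $1/2$ of multiplying the gap by at most $1-1/n$. Any $n$ such successful rounds at least halve it.

A monomial whose first locus is $t$ can otherwise contain only later neighbours of $t$, and there are at most $c$ of these. So $w$ has at most $n2^c$ non-constant monomials. By Lemma 5, the gap is zero after $q=O(2^cn(c+\log n))$ halvings. The expected number of steps is therefore at most
$$2nqT_0=O\Big(2^c(c+1)\tbinom nk\,Mn^4\log^2n/\mu\Big).$$
Finally, $2^c(c+1)\binom nk\le n^k$ because $k\ge3c+1$. □

Finding the exact peak requires selection to resolve arbitrarily small differences. The notion of *adaptable-to* in [1] asks only for fitness within $\epsilon$ of the peak, and for this finite selection suffices. Let $\bar w_s$ be the mean abiotic fitness of the population after $s$ steps.

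**Proposition 11.** *Fix $k\ge3c+1$. Let $w$ have cutwidth at most $c$ and values in $[0,1]$, and use resource sharing with a positive $b\ge3(k+1)L$. For every $\epsilon\in(0,1)$, there are $M$, $T$ and $\beta$, polynomial in $n$, $1/\epsilon$, $1/\mu$, $b$ and $1/b$, with the following property. Under selection of strength $\beta$, from any initial population,*
$$\mathbb E[w^*-\bar w_s]\le2\epsilon\quad\text{for all }s\ge T.$$

*Proof.* Choose $M\ge H$ so that $\kappa=bH(1+\ln M)/M\le\epsilon/6$. Let $\eta=\min\{b/7,\ \epsilon/(18nT_0)\}$. Then Inequality 6 holds. Since $T_0\ge M$, we also have $3M\eta\le\epsilon/6$. I first analyze selection with tolerance $\eta$.

**The fittest organism:** By Proposition 10 and Lemma 6, a round that starts with gap $\Delta$ ends with expected gap at most $(1-\frac1{2n})\Delta+T_0\eta$. At any time after $j$ complete rounds, the expected gap is thus at most $(1-\frac1{2n})^j+3nT_0\eta$. Hence $\mathbb E\Delta_s\le\epsilon/3$ for all $s\ge s_0=T_0\lceil2n\ln(6/\epsilon)\rceil$.

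**The whole population:** Equation 3 gives $\bar w_s\le\Psi_s/M\le\bar w_s+\kappa$. Let $Y_s=w^*-\Psi_s/M$, which is at most $1$.

With probability at least $1/(3M)$, the newborn is a copy of an organism of abiotic fitness $W_s$, and then $\omega_{\text{newborn}}\ge W_s$. The biotic payoffs sum to at most $bH$, so averaging over the $M$ older organisms gives $\omega_{\text{victim}}\le\bar w_s+\kappa+\eta$. In this event, $\Psi$ rises by at least $Y_s-\Delta_s-\kappa-\eta$. In every event, it rises by at least $-\eta$. Therefore
$$\mathbb EY_{s+1}\le\Big(1-\frac1{3M^2}\Big)\mathbb EY_s+\frac{\mathbb E\Delta_s+\kappa+3M\eta}{3M^2}.$$
For $s\ge s_0$, the last numerator is at most $2\epsilon/3$. With $T=s_0+\lceil3M^2\ln(6/\epsilon)\rceil$, we get $\mathbb EY_T\le5\epsilon/6$. So $\mathbb E[w^*-\bar w_T]\le\mathbb EY_T+\kappa\le\epsilon$.

**Finite strength:** Let $\beta=\eta^{-1}\ln(MT/\epsilon)$. A step violates tolerance $\eta$ with probability at most $Me^{-\beta\eta}=\epsilon/T$. So any $T$ consecutive steps can be coupled to a process with tolerance $\eta$, except with probability $\epsilon$. The bound above holds from every initial population, so we may apply it to the $T$ steps that end at time $s$. □

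By Markov's inequality, every block of $T$ steps ends with $\bar w\ge w^*-4\epsilon$ with conditional probability at least $1/2$. Reaching this level with confidence $1-\delta$ therefore takes $O(\log1/\delta)$ blocks.

## 6 Cutwidth is the limit for asexual populations

Identify a genotype with its set of $1$s, and let $\operatorname{cut}(x)$ be the number of edges of $\Gamma$ that leave this set. The next lemma says that back-mutations do not help to avoid large cuts. Its proof is the uncrossing argument of Bienstock and Seymour [26].

**Lemma 12.** *If a path of point mutations leads from $0^n$ to $1^n$ through genotypes with $\operatorname{cut}\le h$, then $\Gamma$ has cutwidth at most $h$.*

*Proof.* The path gives sets $\emptyset=X_0,X_1,\dots,X_m=[n]$ with $|X_i\setminus X_{i-1}|\le1$ and $\operatorname{cut}(X_i)\le h$. Among all sequences of this length with these properties, choose one that minimizes $\sum_i\operatorname{cut}(X_i)$ and, subject to that, $\sum_i|X_i|$.

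Suppose that $X_{i-1}\not\subseteq X_i$, so $1<i<m$. Replacing $X_i$ by $X_{i-1}\cup X_i$ preserves the condition on differences. By minimality, $\operatorname{cut}(X_{i-1}\cup X_i)\ge\operatorname{cut}(X_i)$. Submodularity of the cut function then gives $\operatorname{cut}(X_{i-1}\cap X_i)\le\operatorname{cut}(X_{i-1})$.

Now replace $X_{i-1}$ by $X_{i-1}\cap X_i$. This preserves both conditions, does not raise the first sum, and lowers the second, which is a contradiction. So the sets are nested, and they are the initial segments of an order of cutwidth at most $h$. □

*Proof of Theorem 2.* Let
$$w(x)=\frac{|x|}{2n}-\operatorname{cut}(x).$$
This landscape has interaction graph $\Gamma$ and unique global peak $1^n$. Let $\mathcal A$ be the set of genotypes reachable from $0^n$ by point mutations while keeping $\operatorname{cut}\le d(k+1)$. By Lemma 12, $1^n\notin\mathcal A$.

Call a population *settled* if its genotypes lie in $\mathcal A$ and it maximizes $\Psi$ among all such populations of size $M$. I claim that a settled population produces only genotypes in $\mathcal A$, and remains settled.

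Take any member, with genotype $x$ and expressed set $P$. Let $y$ agree with $x$ on $P$ and be $0$ elsewhere. Every set of at most $k$ loci has cut at most $dk$, so $y\in\mathcal A$ and $w(y)\ge-dk$. Replacing $x$ by $y$ does not change the member's niche, so the maximality of $\Psi$ gives $w(x)\ge w(y)$. Thus $\operatorname{cut}(x)\le dk+1/2$, and so $\operatorname{cut}(x)\le dk$.

Every point mutant of $x$ therefore has cut at most $d(k+1)$ and lies in $\mathcal A$. By Inequality 5, the step does not lower $\Psi$, so the new population is settled too. Starting from a settled population, $1^n$ is never produced. □

This proof works for every $\varphi$, so stronger competition does not help. Corollary 3 follows from Theorems 1 and 2 and Inequality 1.

## 7 Sex extends the guarantee to treewidth

**Sides and linkage:** Take a tree decomposition of $\Gamma$ with at most $n$ nodes and with bags $B_u$ of size at most $k$. An edge $uu'$ of the tree has a separator $S=B_u\cap B_{u'}$. The loci outside $S$ fall into two *sides*, according to whether they occur in the part of the tree that contains $u$ or the part that contains $u'$. No edge of $\Gamma$ joins the two sides. The *size* of a side is the number of nodes in its part of the tree.

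A gene order is *$k$-linked* if there is such a decomposition in which, for every tree edge, some interval contains one side and avoids the other. If two parents agree on $S$, then one recombination can transplant either side from one parent into the other.

Every graph of treewidth less than $k$ has such an order. Root the tree, assign each locus to the highest bag that contains it, and list the nodes in depth-first order. The loci of the side below any tree edge are then consecutive.

*Proof of Theorem 4.* Any specified copy, point mutant or recombinant of living organisms is born, and expresses a specified bag, with probability at least
$$\pi'=\frac{\min(\mu,r)}{M^2n^2\binom nk}.$$
We may assume that $L>0$. Divide time into *epochs*: an epoch that starts with highest abiotic fitness $W$ ends when this value exceeds $W+L$. The range of $w$ is at most $nL$, so there are at most $n$ epochs. I bound the expected time until an epoch ends or a global peak appears.

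**Filling the niches:** A *pattern* is a bag $B_u$ together with an assignment to it. There are at most $J=n2^k$ patterns. An organism *holds* a pattern if it expresses the bag and carries the assignment. The *record* of a pattern is the highest abiotic fitness of a living holder. By Lemma 6, a record that has reached $W-kL$ cannot fall during the epoch.

To bring a given record to this level, wait for a copy of a fittest organism that expresses $B_u$. Then wait for at most $k$ successive point mutants that express $B_u$, each correcting one allele of the current best holder. After $i$ mutations, the record of the intermediate pattern is at least $W-iL$. So all records reach $W-kL$ within an expected $(k+1)J/\pi'$ steps.

**A large improvement is always available:** From then on, define the lag of a pattern as the lag $\ell_{B_u}$ of its best holder. Let $\Lambda$ be the largest such lag. Suppose that $\Lambda>0$, and let $\zeta=\Lambda/n$. I claim that some single birth would raise a record by at least $\zeta$. Suppose not.

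For a side $U$ with separator $S$, let $g_U(x)$ be the most that $x$ can gain by changing only loci in $U$. If $x$ and $y$ agree on $S$, then transplanting $y[U]$ into $x$ gains exactly $g_U(x)-g_U(y)$. Let $U$ be the side of $u$ for the tree edge $uu'$, and let $j$ be its size. I prove two statements by induction on $j$.

1. For each assignment $\sigma$ to $S$, some living organism carries $\sigma$ and has $g_U\le(j-1)\zeta$.
2. The best holder of each pattern on $B_{u'}$ has $g_U\le j\zeta$.

For the first statement, extend $\sigma$ optimally to $U$. Let $y$ be the best holder of the resulting pattern on $B_u$. The set $U\setminus B_u$ is the disjoint union of the sides $U_i$ that lie across the other tree edges at $u$. Their sizes sum to $j-1$, and no edge of $\Gamma$ joins two of them. Since $y[B_u]$ is part of an optimal extension of $\sigma$, we have $g_U(y)=\sum_ig_{U_i}(y)$. By the second statement for these smaller sides, the sum is at most $(j-1)\zeta$. When $j=1$, the sum is empty.

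For the second statement, let $x$ be such a best holder, and take $y$ from the first statement with $\sigma=x[S]$. The side $U$ is disjoint from $B_{u'}$, so transplanting $y[U]$ into $x$ preserves the pattern. By assumption, it gains less than $\zeta$. Hence $g_U(x)\le g_U(y)+\zeta\le j\zeta$.

The lag of a pattern on a bag is the sum of $g_U$, for its best holder, over the sides across all tree edges at that bag. The sizes of these sides sum to at most $n-1$. Every lag is therefore at most $(n-1)\zeta<\Lambda$, a contradiction. This proves the claim.

**Number of birth-death events:** The lags never increase during the epoch, and their sum is at most $J\Lambda$. Each step lowers the sum by at least $\Lambda/n$ with probability at least $\pi'$. So $\Lambda$ halves within an expected $2nJ/\pi'$ steps.

Every monomial of $w$ lies within a bag, so there are at most $J$ non-constant monomials. By Lemma 5, $\Lambda=0$ after $O(J\log J)$ halvings. At that point, the best holder of the pattern $x^*[B_u]$ is a global peak. Summing over the epochs gives an expected $O(n^2J^2\log J/\pi')$ steps. Since $k4^k\binom nk=O(n^k)$, this is the stated bound. □

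## 8 Discussion

**Information and diversity:** The ecology studied here cannot solve Parity. On a needle-in-a-haystack landscape, its behaviour is independent of the needle until the needle is born. Kaznatcheev's speed-up [1] and Theorem 1 therefore come from different resources. His ecology adds a signal that the landscape lacks. Competition adds no signal, but it lets the population use the existing one for global optimization.

The theorems hold with the genotype-to-fitness map fixed by nature. They do not separate complexity classes in Valiant's model, where a designer may build dynamic programming into the mutation operator.

**Weak frequency dependence:** Kaznatcheev asked whether theory can safely neglect weak frequency-dependent selection. On narrow landscapes it cannot, once the advantage of rarity exceeds a constant multiple of the largest effect of a mutation. This advantage can be a vanishing fraction of the range of fitness. Moreover, the mean biotic payoff under resource sharing is at most $bH/M$. In a large population, a typical organism hardly experiences the interaction that decides the long-term outcome. Arguments from long adaptive paths to slow adaptation [3], including arguments for designing drugs around hard landscapes, therefore need an assumption about the ecology of rare types.

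**Ecology and sex:** In [1], ecology is contrasted with sex on the grounds that only ecology changes which environments are adaptable-to. For the dynamics studied here, the two are complementary. Sex without competition fails already on a matching (Proposition 7). Complete binary trees have degree three and unbounded cutwidth [27], so competition without sex can fail on them for every fixed $k$ (Theorem 2). With both, and with genes in depth-first order, every landscape on every tree is solved in polynomial time with $k=2$ (Theorem 4).

**Population size:** The populations in Theorem 1 are polynomial but very large. Much of this cost comes from allowing interacting loci to lie anywhere in the genome. If interacting loci are at most $K$ apart on a chromosome, then each set $A_t$ lies within two stretches of $2K$ loci. The proof then applies to organisms that express two random stretches of this length, with $k=4K$ and at most $2^{4K}n^2$ niches.

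I leave two questions open. The first is whether a number of niches of the form $f(c)\,n^{O(1)}$ can suffice with no assumption on gene order. The second is whether the linkage that Theorem 4 assumes can itself evolve in polynomial time.

## References

1. Kaznatcheev, A. Evolution is exponentially more powerful with frequency-dependent selection. bioRxiv 2020.05.03.075069.
2. Valiant, L. Evolvability. Journal of the ACM 2009;56:3.
3. Kaznatcheev, A. Computational complexity as an ultimate constraint on evolution. Genetics 2019;212:245–265.
4. Kaznatcheev, A, Cohen, D, and Jeavons, P. Representing fitness landscapes by valued constraints to understand the complexity of local search. Journal of Artificial Intelligence Research 2020;69:1077–1102.
5. Michel, L and Scott, A. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594.
6. Kaznatcheev, A and Vazquez Alferez, S. Greed is slow on sparse graphs of oriented valued constraints. arXiv:2506.11662.
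7. Kaznatcheev, A and Volgering, W. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156.
8. Bertelè, U and Brioschi, F. Nonserial Dynamic Programming. Academic Press, 1972.
9. Kaznatcheev, A. Vertex cover number of valued constraints is a structural parameter for efficient local search. arXiv:2608.06502.
10. Feldman, V. Evolvability from learning algorithms. In: *Symposium on Theory of Computing*. 2008:619–628.
11. Goldberg, DE and Richardson, J. Genetic algorithms with sharing for multimodal function optimization. In: *International Conference on Genetic Algorithms*. 1987:41–49.
12. Mouret, JB and Clune, J. Illuminating search spaces by mapping elites. arXiv:1504.04909.
13. Lipovetzky, N and Geffner, H. Width and serialization of classical planning problems. In: *European Conference on Artificial Intelligence*. 2012.
14. Shleyfman, A, Tuisov, A, and Domshlak, C. Blind search for Atari-like online planning revisited. In: *International Joint Conference on Artificial Intelligence*. 2016.
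15. Jerrum, M, Sinclair, A, and Vigoda, E. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. Journal of the ACM 2004;51:671–697.
16. Nikfarjam, A, Do, AV, and Neumann, F. Analysis of quality diversity algorithms for the knapsack problem. arXiv:2207.14037.
17. Bossek, J and Sudholt, D. Runtime analysis of quality diversity algorithms. arXiv:2305.18966.
18. Qian, C, Xue, K, and Wang, RJ. Quality-diversity algorithms can provably be helpful for optimization. arXiv:2401.10539.
19. Doerr, B, Eremeev, A, Neumann, F, Theile, M, and Thyssen, C. Evolutionary algorithms and dynamic programming. Theoretical Computer Science 2011;412:6020–6035.
20. Sudholt, D. Crossover is provably essential for the Ising model on trees. In: *Genetic and Evolutionary Computation Conference*. 2005:1161–1167.
21. Kinnersley, NG. The vertex separation number of a graph equals its path-width. Information Processing Letters 1992;42:345–350.
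22. Kauffman, SA and Weinberger, ED. The NK model of rugged fitness landscapes and its application to maturation of the immune response. Journal of Theoretical Biology 1989;141:211–245.
23. Radzik, T. Newton's method for fractional combinatorial optimization. In: *Symposium on Foundations of Computer Science*. 1992:659–669.
24. Rosenthal, RW. A class of games possessing pure-strategy Nash equilibria. International Journal of Game Theory 1973;2:65–67.
25. Moran, PAP. Random processes in genetics. Mathematical Proceedings of the Cambridge Philosophical Society 1958;54:60–71.
26. Bienstock, D and Seymour, P. Monotonicity in graph searching. Journal of Algorithms 1991;12:239–245.
27. Lengauer, T. Upper and lower bounds on the complexity of the min-cut linear arrangement problem on trees. SIAM Journal on Algebraic and Discrete Methods 1982;3:99–113.
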